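\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Sharp Thresholds for Singular Repulsive Kernels\\ in the Control of Transport Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
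\maketitle

\begin{abstract}
We study how far the theory of Bongini and Buttazzo, in which a crowd is steered by a second population, extends to singular repulsion between the two. The crowd has a density in $\R^d$, $d\ge2$, and the control agents obey a speed limit in the flat distance. Let the repulsion be $|x|^{-p}$, and let an agent of mass $m$ cost $m^\alpha$ per unit time, $0\le\alpha\le1$. For $p\le(2-\alpha)(d-1)$ and bounded initial density, we bound the cost of every classical solution from below by a power of its distance from the uncontrolled evolution. For every larger $p$, we construct controls of arbitrarily small cost under which the crowd approximately follows any prescribed continuous evolution in the control domain. We also prove that, for radial repulsive kernels, optimal controls exist among limits of classical solutions under an Osgood condition on the divergence of the kernel. An example without self-interaction shows that this condition is sharp.
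\end{abstract}

\section{Introduction}

A crowd with density $\rho$, reacting to itself and to a population $\nu$ of control agents, can be modeled by the \emph{continuity equation}
\begin{equation}\label{state}
\frac{\partial\rho}{\partial t}=-\dive_x(v\rho),\qquad v=K*\rho+H*\nu,\qquad \rho(0)=\rho_0 .
\end{equation}
Bongini and Buttazzo \cite{BB} take as control the curve of measures $\nu$ itself. Its mass is bounded but may vary, and it is Lipschitz in time. When $K$ and $H$ are Lipschitz, they prove that every lower semicontinuous cost bounded from below has a minimizer \cite[Theorem 4.3]{BB}. Their examples of costs include the total mass of the agents, their number, and concave functions of their individual masses. In \cite[Section 7]{BB} they ask whether singular kernels can be allowed.

We address this question for a repulsive \emph{cross-interaction kernel} $H$, keeping $K$ Lipschitz. Throughout, $d\ge2$, the crowd has a density and moves in $\R^d$ without walls, and the agents stay in the closure of a bounded domain $\Omega$. Their speed is measured in the flat distance. Our main result concerns the Riesz kernels and the costs
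$$H_p(x)=\frac{x}{|x|^{p+1}},\qquad \CC_\alpha(\nu)=\int_0^T\sum_{y}\nu_t(\{y\})^\alpha\,dt,\qquad 0\le\alpha\le1 .$$
We call a solution classical if almost no individual collides with an agent.
\begin{itemize}
\item If $p\le(2-\alpha)(d-1)$ and $\rho_0$ is bounded, a classical solution that deviates from the uncontrolled one by a Wasserstein distance $s$ costs at least $c\,s^{\max\{1,p/(d-1)\}}$ (Theorem \ref{th:lower}).
\item If $p>(2-\alpha)(d-1)$, every continuous curve of probability measures on $\overline\Omega$ can be approximated, in time average and at the final time, at arbitrarily small cost (Theorem \ref{th:free}). This holds however small the horizon, the mass bound and the speed limit are. In particular, the evacuation problem has no solution (Theorem \ref{th:evac}).
\end{itemize}
The critical exponent thus moves from the Coulomb value $d-1$, when one pays for the mass of the agents, to $2d-2$, when one pays for their number.

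The following heuristic explains the exponent. An agent of mass $\mu$ acts effectively on a tube of radius $r$ around its path only if its speed is at most of order $\mu r^{-p}$. Sweeping a unit volume requires a total path length $r^{1-d}$, so the speed limit forces $\mu\lesssim r^{d-1}$. The cost is then at least of order $r^{p-(2-\alpha)(d-1)}$. We prove the lower bound by a covering argument along trajectories. The matching example uses \emph{ploughs}: rigid groups of $2d-2$ agents that collect the individuals in their way and carry them along.

We also examine the general existence theorem for radial kernels. It survives, in the class of limits of classical solutions, if $|x|\dive H(x)\ge-\omega(|x|)$ near the origin for an Osgood modulus $\omega$ (Theorem \ref{th:exist}). It fails, already for $K=0$, if the reverse inequality holds for a non-Osgood modulus (Theorem \ref{th:nonexist}). For instance, it holds for the Coulomb kernel in every dimension $d\ge2$, but for the screened Coulomb kernel only in the plane.

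The closest earlier work we know is that of Bressan and Zhang \cite{BZ} and of Bressan, Mazzola and Nguyen \cite{BMN} on the control of a set by one repelling agent. They relate controllability to the singularity of the repulsion, and the use of $\dive H$ to estimate the volume of the set appears there. Their agent has fixed strength and no speed limit, whereas our threshold comes from the competition between the speed limit and the cost. Models with regular kernels are studied in \cite{CL,FPR,SDL}. Pushing an individual by an agent placed very close to it, which we do at the end of Section \ref{sec:kernels}, is used for finite particle systems in \cite{MNR}. Osgood conditions are familiar from aggregation equations \cite{BCL} and from transport with unbounded divergence \cite{CJMO}. Our lower bound borrows the comparison of pairs of trajectories from \cite{CDL}, and coverings by tubes around trajectories appear in \cite{Yang}.

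Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:kernels} treats the Osgood condition. The lower bound and the matching example are in Sections \ref{sec:lower} and \ref{sec:free}, which do not depend on Section \ref{sec:kernels}. Section \ref{sec:evac} applies them to evacuation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Controls and costs}

Fix $d\ge2$, a bounded connected open set $\Omega\subset\R^d$, and $T,M,L>0$. We write $B_s=B(0,s)$, $\W_1$ for the Wasserstein distance, and
$$\dd(\nu,\nu')=\sup\Big\{\int\varphi\,d(\nu-\nu')\ :\ |\varphi|\le1,\ \operatorname{Lip}(\varphi)\le1\Big\}$$
for the \emph{flat distance}. The latter metrizes weak* convergence on the set $\mathcal M_M(\overline\Omega)$ of positive measures of mass at most $M$. The set of controls is
$$\U=\big\{\nu:[0,T]\to\mathcal M_M(\overline\Omega)\ :\ \dd(\nu_t,\nu_s)\le L|t-s|\big\},$$
which is compact for uniform convergence. A curve $\sum_jm_j(t)\delta_{y_j(t)}$ has flat speed at most $\sum_j(|\dot m_j|+m_j|\dot y_j|)$.

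For $0\le\alpha<1$, the sum defining $\CC_\alpha(\nu)$ runs over the atoms of $\nu_t$, and is replaced by $+\infty$ if $\nu_t$ is not purely atomic. For $\alpha=1$ we set $\CC_1(\nu)=\int_0^T\nu_t(\overline\Omega)\,dt$. These costs belong to items 1 and 7 of \cite[Section 5]{BB}; see also \cite{BoBu}. Clearly
\begin{equation}\label{mono}
\CC_{\alpha'}\le M^{\alpha'-\alpha}\,\CC_\alpha\qquad\text{for }\alpha\le\alpha' .
\end{equation}

\subsection{The model}

The initial datum $\rho_0$ is a probability density with compact support in $\Omega$. As in \cite{BB}, $K(t,x)$ is a Carath\'eodory function, $\ell$-Lipschitz in $x$, with $|K(t,x)|\le\ell(1+|x|)$ for a constant $\ell$. We always assume
\begin{equation}\label{kernel}
H(x)=h(|x|)\frac{x}{|x|},\qquad h\in C^1(0,\infty),\qquad h(0^+)=+\infty,\qquad \sup_{s\ge1}|h(s)|<\infty .
\end{equation}
Unlike \cite{BB}, we impose no boundary condition on $v$. We also impose no Lipschitz bound on $t\mapsto\rho_t$; in \cite{BB} that bound follows from the regularity of the kernels.

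For $\nu\in\U$, let $S_\nu$ be the closure of $\{(t,y):y\in\supp\nu_t\}$. Outside $S_\nu$ the field $v$ is locally bounded and locally Lipschitz in $x$.

\begin{definition}
Let $\nu\in\U$, and let $\rho$ be a $\W_1$-continuous curve of probability measures starting at $\rho_0$, with uniformly bounded supports.
\begin{enumerate}[(i)]
\item The pair $(\nu,\rho)$ is a \emph{classical solution} of \eqref{state} if, for $\rho_0$-a.e.\ $x$, the problem $\dot X_t=v(t,X_t)$, $X_0=x$, has a solution on $[0,T]$ whose graph avoids $S_\nu$, and $\rho_t=(X_t)_\#\rho_0$. We denote the set of classical solutions by $\A$.
\item The pair is a \emph{weak solution} if $\rho=\sum_{k\ge1}\sigma^k$, where each $\sigma^k$ is a weakly* continuous curve of positive measures with $\int_0^T\!\int|H|*\nu_t\,d\sigma^k_t\,dt<\infty$ that solves $\partial_t\sigma^k+\dive(v\sigma^k)=0$ in the sense of distributions.
\end{enumerate}
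\end{definition}

Distributional solutions with $\int_0^T\!\int|H|*\nu_t\,d\rho_t\,dt<\infty$ are weak solutions. So are classical solutions, as one sees by grouping trajectories according to their distance from $S_\nu$.

The field $H*\nu$ is uniformly bounded at distance at least $1$ from $\Omega$. By Gronwall's lemma, all classical trajectories starting in $\supp\rho_0$ therefore stay in a closed ball $B_*\supset\Omega$ that depends only on the data. Composing $K$ with the projection onto $B_*-B_*$ does not change $\A$. After enlarging $\ell$, we may thus assume $|K|\le\ell$.

For a classical solution, the set $D$ of points whose trajectories avoid $S_\nu$ on $[0,T]$ is open. On $D$ the map $X_t$ is injective and locally bi-Lipschitz, so $\rho_t$ has a density. Hence $K*\rho_t$ is $C^1$, and Liouville's formula holds:
\begin{equation}\label{liouville}
J_t(x):=\det\nabla X_t(x)=\exp\int_0^t\dive v(s,X_s(x))\,ds,\qquad x\in D .
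\end{equation}
Here and below $\dive H$ is the pointwise divergence on $\R^d\setminus\{0\}$. In particular,
\begin{equation}\label{divp}
\dive H_p(x)=(d-1-p)|x|^{-p-1}.
\end{equation}
We also use classical solutions on subintervals, and concatenate them. The next lemma, proved in the Appendix, provides those we need.

\begin{lemma}\label{le:classical}
Let $\nu_t=\sum_{j=1}^nm_j(t)\delta_{y_j(t)}$ on $[t_0,t_1]$. Suppose that $m_j$ and $y_j$ are Lipschitz, that the points $y_j(t)\in\overline\Omega$ are distinct for each $t$, and that $m_j>0$ on $(t_0,t_1)$. Suppose also one of the following:
\begin{enumerate}[(a)]
\item $m_j(t_1)>0$ for all $j$;
\item $H=H_p$ with $p>1$, and $m_j(t)\ge c(t_1-t)$ near $t_1$ for all $j$ and some $c>0$.
\end{enumerate}
Then from every compactly supported probability density at time $t_0$ there starts a classical solution on $[t_0,t_1]$. Its trajectories avoid the agents for all initial points other than the $y_j(t_0)$.
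\end{lemma}

\section{The class of admissible kernels}\label{sec:kernels}

A \emph{modulus} is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is an \emph{Osgood modulus} if $\int_0^1ds/\omega(s)=\infty$. We first show that, under an Osgood bound, no control can strongly compress much of the crowd.

\begin{lemma}\label{le:compress}
Suppose that $|x|\dive H(x)\ge-\omega(|x|)$ near the origin, with $\omega$ an Osgood modulus. Then $H\in L^1_{\rm loc}$, and
$$\lim_{\delta\to0}\ \sup_{\A}\ \big|\{x\in D\cap\supp\rho_0\ :\ \min_tJ_t(x)\le\delta\}\big|=0 .$$
\end{lemma}

\begin{proof}
Near $0$ we have $(s^{d-1}h)'\ge-s^{d-2}\omega(s)$. Hence $0<h(s)\le Cs^{1-d}$ there, and $H\in L^1_{\rm loc}$.

On $B_*-B_*$ we have $\dive H\ge-C\omega(|x|)/|x|$. Recall that $\omega$ increases and $\omega(s)/s$ does not. If $F\subset B_*$, $y\in\overline\Omega$ and $|F|\le s^d$, splitting at $|x-y|=s$ gives
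$$\int_F\frac{\omega(|x-y|)}{|x-y|}\,dx\le Cs^{d-1}\omega(s).$$
The integrand is bounded below by a positive constant, so it also controls $|\dive(K*\rho)|\le d\ell$. Therefore $\int_F\dive v(t,\cdot)\ge-Cs^{d-1}\omega(s)$ whenever $F$ avoids $\supp\nu_t$.

Let $\delta<1$, let $E$ be a compact subset of the set in the statement, and let $\tau(x)$ be the first time at which $J_t(x)=\delta$. Define $s(t)$ by
$$s(t)^d=\int_EJ_{\min\{t,\tau(x)\}}(x)\,dx .$$
The set $F=X_t(E\cap\{\tau>t\})$ has measure at most $s(t)^d$, and $(s^d)'=\int_F\dive v$ by \eqref{liouville}. Hence $s'\ge-C\omega(s)$. Since $s(0)^d=|E|$ and $s(T)^d=\delta|E|\le\delta|B_*|$, we get
$$\int_{(\delta|B_*|)^{1/d}}^{|E|^{1/d}}\frac{ds}{\omega(s)}\le CT .$$
The Osgood condition now forces $|E|\to0$ uniformly as $\delta\to0$.
\end{proof}

\begin{theorem}\label{th:exist}
Under the hypothesis of Lemma \ref{le:compress}, the closure $\overline\A$ of $\A$ for uniform convergence is compact, consists of weak solutions, and contains a pair $(\nu,\rho)$ for every $\nu\in\U$. Every functional that is bounded from below and lower semicontinuous for pointwise weak* convergence attains its minimum on $\overline\A$.
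\end{theorem}

\begin{proof}
For a classical solution put $G_0=\emptyset$ and
$$G_k=\{x\in D\cap\supp\rho_0\ :\ \rho_0(x)\le k,\ \min_tJ_t(x)>1/k\}.$$
By Lemma \ref{le:compress}, $\rho_0(\R^d\setminus G_k)\le\varepsilon_k$ for a sequence $\varepsilon_k\to0$ independent of the solution. The density of $(X_t)_\#(\rho_01_{G_k})$ is at most $k^2$, and $\|v(t,\cdot)\|_{L^1(B_*)}\le C$. Thus
$$\W_1(\rho_t,\rho_s)\le C\varepsilon_k+Ck^2|t-s|\qquad\text{for every }k,$$
and $\overline\A$ is compact by the Ascoli--Arzel\`a theorem.

Let $(\nu^n,\rho^n)\in\A$ converge to $(\nu,\rho)$. Approximating $H$ in $L^1_{\rm loc}$ by Lipschitz kernels shows that $v^n\to v$ in $L^1((0,T)\times B_*)$. For fixed $k$, the curves
$$\sigma^{n,k}_t=(X^n_t)_\#\big(\rho_01_{G^n_k\setminus G^n_{k-1}}\big)$$
have densities at most $k^2$, are equi-Lipschitz for $\dd$, and solve the continuity equation with velocity $v^n$. Along a diagonal subsequence they converge to curves $\sigma^k$, uniformly for $\dd$ and weakly* in $L^\infty$. Each $\sigma^k$ is then a bounded solution with velocity $v$. Moreover, $\rho_t-\sum_{j\le k}\sigma^j_t$ is a positive measure of mass at most $\varepsilon_k$. So $(\nu,\rho)$ is a weak solution.

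Given $\nu\in\U$, approximate the measures $\nu_{kT/n}$ within $n^{-2}$ by measures of the same masses on a common finite set $Y$. Their piecewise affine interpolation has Lipschitz constant $L+O(1/n)$. Multiply it by a suitable factor $1-O(1/n)$, and add a sufficiently small constant mass at each point of $Y$. This gives controls in $\U$ that converge to $\nu$ and satisfy Lemma \ref{le:classical}(a). By compactness, $(\nu,\rho)\in\overline\A$ for some $\rho$. The last assertion follows by the direct method.
\end{proof}

If $\rho_0$ is bounded and $\dive H$ is bounded below near the origin, then \eqref{liouville} bounds all the densities uniformly. In that case the elements of $\overline\A$ are ordinary distributional solutions.

When the Osgood condition fails, the agents can compress part of the crowd almost to a point in a fixed time. An almost massless agent can then move it.

\begin{theorem}\label{th:nonexist}
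Let $K=0$. Suppose that $|x|\dive H(x)\le-\omega(|x|)$ near the origin, where $\omega$ is a modulus with $\int_0^1ds/\omega(s)<\infty$. Then, for every choice of $\rho_0,T,M,L$, there is a continuous functional $\J\ge0$ with $\inf_\A\J=0$ that is positive on every weak solution. In particular, $\J$ has no minimizer in any class of weak solutions containing $\A$.
\end{theorem}

\begin{proof}
We may assume $0\in\supp\rho_0$. Put $m=\min\{M,LT/4\}$. Choose $s_0>0$ so small that $B_{3s_0}\subset\Omega$, the hypothesis holds for $0<|x|\le3s_0$, and
$$m^2\omega(s_0)\le L,\qquad \frac{5d}{m}\int_0^{s_0}\frac{ds}{\omega(s)}\le\frac T4 .$$
Let $m_*=\rho_0(B_{s_0})>0$ and $x_*(t)=s_0(t/T-1/2)^2e_1$. Define
\begin{gather*}
\Theta(\sigma,x)=\min\Big\{\int|y-x|\,d\sigma'(y)\ :\ 0\le\sigma'\le\sigma,\ \sigma'(\R^d)=m_*\Big\},\\
\J(\nu,\rho)=\int_{T/2}^T\Big(\nu_t(\overline\Omega)+\Theta\big(\rho_t,x_*(t)\big)\Big)\,dt .
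\end{gather*}
Transporting $\sigma'$ by an optimal plan shows that $\Theta(\cdot,x)$ is $1$-Lipschitz for $\W_1$, so $\J$ is continuous. Suppose $\J$ vanished on a weak solution. Then $\nu=0$ on $[T/2,T]$, so $\rho$ would be constant there. This constant measure would have an atom of mass at least $m_*$ at infinitely many points $x_*(t)$, which is impossible.

It remains to prove $\inf_\A\J=0$. The uniform probability measure on $\partial B_{2s}$, $s\le s_0$, generates a radial field whose divergence in $B_s$ is at most $-\omega(s)/(3s)$. By the divergence theorem, its radial component on $\partial B_s$ is at most $-\omega(s)/(3d)$. Fix $\delta\in(0,s_0)$. Approximating the measure on the sphere, we find distinct unit vectors $\xi_1,\dots,\xi_n$ such that
$$\frac1n\sum_jH(x-2s\xi_j)\cdot\frac{x}{|x|}\le-\frac{\omega(s)}{4d}\qquad\text{whenever }|x|=s\in[\delta,s_0].$$
Let $s(0)=s_0$ and $\dot s=-m\omega(s)/(5d)$ until $s$ reaches $\delta$, which happens before $T/4$. Keep $s=\delta$ afterwards. Place agents of mass $m/n$ at the points $2s(t)\xi_j$, and decrease their masses linearly to zero on $[T/4,T/2]$. This respects the mass bound and the speed limit. The solution is classical by Lemma \ref{le:classical}(a), since on $[T/4,T/2]$ the flow is a time change of the flow with constant masses. Trajectories cannot leave $\overline B_{s(t)}$, so $\rho_{T/2}(\overline B_\delta)\ge m_*$.

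On $[T/2,T]$ use a single agent of mass $|\dot x_*(t)|/h(\varepsilon)$, located at $x_*(t)-\varepsilon e_1$. Its mass and flat speed tend to zero with $\varepsilon$, and $x_*$ is a trajectory of its field. For fixed $\varepsilon$, the trajectories starting in $\overline B_\delta$ at time $T/2$ converge uniformly to $x_*$ as $\delta\to0$. Letting first $\delta\to0$ and then $\varepsilon\to0$ gives $\J\to0$.
\end{proof}

\begin{remark}
By \eqref{divp}, Theorem \ref{th:exist} applies to $H_p$ for $0<p\le d-1$, and Theorem \ref{th:nonexist} applies for $p>d-1$. The screened Coulomb kernel is $H=-\nabla G$, where $G$ is the decaying fundamental solution of $1-\Delta$. It satisfies $\dive H=-G$. For $d=2$, Theorem \ref{th:exist} applies with $\omega(s)=s\log(1/s)$ near $0$. For $d\ge3$, Theorem \ref{th:nonexist} applies with $\omega(s)=\sqrt s$. So the leading singularity of $H$ does not by itself decide existence.
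\end{remark}

\section{A lower bound for the cost functional}\label{sec:lower}

Let $\rho^\circ$ be the solution of \eqref{state} with $\nu=0$, and let $X^\circ$ be its flow. In this section $H=H_p$ and $\rho_0$ is bounded. Constants depend on $d,p,\alpha,\Omega,T,M,L,\ell$ and $\|\rho_0\|_\infty$. For a classical solution we write $D_0=D\cap\supp\rho_0$.

\begin{lemma}\label{le:compare}
For every classical solution and every measurable $E\subset D_0$,
$$\sup_t\W_1(\rho_t,\rho^\circ_t)\le C|E|+C\int_{D_0\setminus E}\int_0^T|H*\nu_t|(X_t(x))\,dt\,dx .$$
\end{lemma}

\begin{proof}
Let $f(t)=\int|X_t-X_t^\circ|\,d\rho_0$, so that $\W_1(\rho_t,\rho_t^\circ)\le f(t)$. The set $E$ contributes at most $C|E|$ to $f$. On $D_0\setminus E$ we subtract the two differential equations and use
$$|K*\rho_t(x)-K*\rho^\circ_t(x')|\le\ell|x-x'|+\ell f(t).$$
This bounds $f(t)$ by the right-hand side of the claim plus $2\ell\int_0^tf$. Gronwall's lemma concludes the proof.
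\end{proof}

\begin{theorem}\label{th:lower}
Let $0\le\alpha\le1$ and $0<p\le(2-\alpha)(d-1)$, and let $\rho_0$ be bounded. There is $c>0$ such that every classical solution with $H=H_p$ satisfies
$$\CC_\alpha(\nu)\ \ge\ c\,\Big(\sup_{t\in[0,T]}\W_1(\rho_t,\rho_t^\circ)\Big)^{\max\{1,\,p/(d-1)\}} .$$
\end{theorem}

\begin{proof}
If $p\le d-1$, then \eqref{liouville} and \eqref{divp} give $\rho_t\le C$, and $H_p\in L^1_{\rm loc}$. Lemma \ref{le:compare} with $E=\emptyset$ yields $\sup_t\W_1(\rho_t,\rho^\circ_t)\le C\,\CC_1(\nu)$, and \eqref{mono} applies.

Now let $p>d-1$. By \eqref{mono} we may assume $\alpha=2-p/(d-1)\in[0,1)$, and also $0<\CC_\alpha(\nu)<\infty$. Set
$$G(t,x)=\int|x-y|^{-p-1}\,d\nu_t(y).$$

\emph{Step 1: stopping the trajectories.} Let $\lambda\ge2^{d-1}M$, and let $\varepsilon_0\in(0,1]$ be a constant to be fixed in Step 3. For $x\in D_0$, let $\tau(x)$ be the first time $t$ at which one of the following holds:
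\begin{enumerate}[(A)]
\item $\nu_t\big(\overline B(X_t(x),r)\big)\ge\lambda r^{d-1}$ for some $r>0$;
\item $\int_0^tG(s,X_s(x))\,ds=\varepsilon_0$.
\end{enumerate}
If neither ever holds, put $\tau(x)=T$. A radius in (A) is at most $1/2$, and at least the distance of the trajectory from $S_\nu$. So both conditions are closed in $(t,x)$, and $\tau$ is well defined and measurable. Let $E_A$ and $E_B$ be the sets on which (A), respectively (B), holds at time $\tau$.

The map $z\mapsto z/\max\{|z|,s\}^{p+1}$ is $Cs^{-p-1}$-Lipschitz. Hence
$$|H(z)-H(z')|\le C|z-z'|\big(|z|^{-p-1}+|z'|^{-p-1}\big),$$
and so $|v(t,x)-v(t,x')|\le|x-x'|\big(\ell+CG(t,x)+CG(t,x')\big)$. By Gronwall's lemma there is $A\ge1$, independent of $\lambda$ and $\varepsilon_0$, such that
\begin{equation}\label{bilip}
A^{-1}|x-x'|\le|X_t(x)-X_t(x')|\le A|x-x'|\qquad\text{for }t\le\min\{\tau(x),\tau(x')\}.
\end{equation}

\emph{Step 2: the cost controls $E_B$.} For $t<\tau(x)$ condition (A) fails. Thus $X_t(x)$ is at distance more than $(m/\lambda)^{1/(d-1)}$ from any atom of mass $m$. Since $p+1>d$,
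$$m\int_{|z|>(m/\lambda)^{1/(d-1)}}|z|^{-p-1}\,dz=C\lambda^{1-\alpha}m^\alpha .$$
Change variables on $\{\tau>t\}$ using \eqref{bilip}, and sum over the atoms. This gives
\begin{equation}\label{EB}
\varepsilon_0|E_B|\le\int_{D_0}\int_0^{\tau(x)}G(t,X_t(x))\,dt\,dx\le C\lambda^{1-\alpha}\,\CC_\alpha(\nu).
\end{equation}

\emph{Step 3: the speed limit controls $E_A$.} For $x\in E_A$ choose a radius $r(x)$ for which (A) holds at time $\tau(x)$. By Vitali's lemma there are points $x_i\in E_A$, with radii $r_i$ and times $\tau_i$, such that the balls $\overline B(x_i,2Ar_i)$ are disjoint and $|E_A|\le C\sum_ir_i^d$. We estimate this sum over an arbitrary finite set of indices.

By \eqref{bilip}, for each $t$ the balls $B_i(t)=\overline B(X_t(x_i),2r_i)$ with $\tau_i\ge t$ are disjoint. Consider the Lipschitz functions
$$g_i(t)=\int\big(2r_i-|y-X_t(x_i)|\big)_+\,d\nu_t(y).$$
They satisfy $\sum_ig_i(0)\le M$ and $g_i(\tau_i)\ge\lambda r_i^d$. The sum of the integrands with $\tau_i\ge t$ is $1$-Lipschitz and bounded by $1$, so it is a test function for $\dd$. Consequently, for a.e.\ $t$,
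\begin{equation}\label{gi}
\sum_{\tau_i>t}g_i'(t)\le L+\sum_{\tau_i>t}|v(t,X_t(x_i))|\,\nu_t(B_i(t)).
\end{equation}
The term $K*\rho$ contributes at most $\ell M$ to the last sum. For the other term, write $G_i=G(t,X_t(x_i))$ and recall that (A) fails for $t<\tau_i$. Summing over dyadic annuli outside $B_i(t)$, and using $p>d-1$, we get
$$|H*\nu_t|(X_t(x_i))\le2r_iG_i+C\lambda r_i^{d-1-p}.$$
We also have
$$\nu_t(B_i(t))\le\min\big\{\lambda(2r_i)^{d-1},\,(2r_i)^{p+1}G_i\big\}.$$
The product of the two left-hand sides is therefore at most $C_1\lambda r_i^dG_i$, with $C_1=C_1(d,p)\ge1$. Integrating \eqref{gi} in time gives
$$\lambda\sum_ir_i^d\le M+(L+\ell M)T+C_1\varepsilon_0\,\lambda\sum_ir_i^d .$$
With $\varepsilon_0=1/(2C_1)$ we obtain $|E_A|\le C/\lambda$.

\emph{Step 4: conclusion.} Outside $E=E_A\cup E_B$ we have $\tau=T$. Moreover $|H*\nu|\le CG$ on $B_*$. By Lemma \ref{le:compare} and \eqref{EB},
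$$\sup_t\W_1(\rho_t,\rho^\circ_t)\le C\big(\lambda^{-1}+\lambda^{1-\alpha}\CC_\alpha(\nu)\big).$$
The left-hand side is bounded, so after enlarging $C$ this holds for all $\lambda>0$. Choose $\lambda=\CC_\alpha(\nu)^{-1/(2-\alpha)}$ and recall that $2-\alpha=p/(d-1)$.
\end{proof}

\section{Controls of vanishing cost}\label{sec:free}

We now show that the range of exponents in Theorem \ref{th:lower} cannot be enlarged. In this section
$$H=H_p,\qquad 0\le\alpha\le1,\qquad p>(2-\alpha)(d-1).$$
In particular $p>d-1\ge1$.

\subsection{A plough}

Let $\pi$ be the uniform probability measure on the points $\pm e_2,\dots,\pm e_d$, and put $F=H*\pi$. If these agents advance with velocity $ue_1$, the relative position of an individual solves
\begin{equation}\label{frame}
\zeta'=F(\zeta)-ue_1+\mathsf e ,
\end{equation}
where $\mathsf e$ collects all other effects. For a suitable $u$, individuals accumulate in a \emph{pocket} in front of the agents.

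\begin{lemma}\label{le:plough}
There are $u,\delta>0$, $\theta\in(0,1]$ and a closed ball $P\subset B_2\setminus\supp\pi$, depending only on $d$ and $p$, with the following properties.
\begin{enumerate}[(i)]
\item A solution of \eqref{frame} cannot leave $P$ while $|\mathsf e|\le\delta$.
\item For each $\Lambda\ge2$ there is $T_\Lambda>0$ such that $\zeta(T_\Lambda)\in P$, provided that $|\zeta(0)-\Lambda e_1|\le2\theta$ and that $|\mathsf e|\le\theta/T_\Lambda$ as long as $|\zeta|\le\Lambda+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the axis, $F(se_1)=f(s)e_1$ with $f(s)=s(1+s^2)^{-(p+1)/2}$. The derivative $f'$ vanishes at $p^{-1/2}<1$ and is negative for larger $s$. By symmetry, $\nabla F(se_1)=\operatorname{diag}(f',g,\dots,g)$ for a continuous function $g$. By \eqref{divp}, $f'+(d-1)g<0$. So we can fix $s_*\in(p^{-1/2},1)$ at which both $f'$ and $g$ are negative.

Put $u=f(s_*)$ and $P=\overline B(s_*e_1,\varrho)$. For small $\varrho\le1/2$, the field $F-ue_1$ points strictly inward on $\partial P$. This proves (i).

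Let $s'=f(s)-u$ with $s(0)=\Lambda$, and let $T_\Lambda$ be the time at which $s$ reaches $s_*+\varrho/2$. Until then $-s'\ge u-f(s_*+\varrho/2)>0$. The Lipschitz constant of $F$ on $B(se_1,1/2)$ is at most $C(1+s)^{-p-1}$. Its time integral along this solution is thus bounded independently of $\Lambda$. As long as $|\zeta-se_1|\le1/2$, Gronwall's lemma gives $|\zeta-se_1|\le3A\theta$ on $[0,T_\Lambda]$, with $A\ge1$ independent of $\Lambda$. Choosing $3A\theta<\varrho/2$ proves (ii).
\end{proof}

\subsection{Collecting a fixed fraction of the crowd}

A \emph{burst} is a control on an interval $[t_0,t']\subset[0,T]$ that has finitely many atoms and vanishes at both endpoints, together with a corresponding classical solution. Its \emph{size} is the largest of four numbers: its duration, its maximal mass, its Lipschitz constant for $\dd$, and its cost $\CC_\alpha$. Size is subadditive under concatenation.

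\begin{lemma}\label{le:gather}
There is $c_0=c_0(d,p)>0$ with the following property. Let $t_0<T$, let $\sigma$ be a compactly supported probability density, let $U\subset\Omega$ be open and connected, and let $B\subset U$ be an open ball. Then there are bursts starting from $\sigma$ at time $t_0$, indexed by $r\to0$, whose sizes tend to zero and whose final states $\sigma^r$ satisfy
\begin{enumerate}[(i)]
\item $\liminf\sigma^r(B)\ge c_0\,\sigma(U)$;
\item $\liminf\sigma^r(U')\ge\sigma(U')$ for $U'=U$ and for every open set $U'$ disjoint from $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\sigma(U)>0$. We write $X_t$ for the flow starting at time $t_0$.

\emph{Step 1: cubes and parameters.} Step 6 will produce a constant $c_1=c_1(d,p)>0$ that does not depend on the choices made here. By the Lebesgue differentiation theorem and Vitali's covering theorem, there are finitely many disjoint closed cubes $Q\subset U$ with
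\begin{equation}\label{cubes}
\sum_Q\sigma(Q)\ge\frac{\sigma(U)}2,\qquad \int_Q\Big|\sigma-\frac{\sigma(Q)}{|Q|}\Big|\,dx\le\frac{c_1}2\,\sigma(Q).
\end{equation}
There is a smooth, compactly supported isotopy $(\Phi_s)_{s\in[0,1]}$ of $U$ with $\Phi_0=\mathrm{id}$ and $\Phi_1(\bigcup Q)\subset B$. Indeed, since $U$ is connected and $d\ge2$, some isotopy carries the centers of the cubes into $B$. It suffices to precede it by a strong contraction of each cube towards its center.

Choose $\gamma$ with
$$\max\{d-1,p/2\}<\gamma<p,\qquad (1-\alpha)\gamma<p+1-d .$$
If $p/2\le d-1$, this is possible because $p>(2-\alpha)(d-1)$. Otherwise it is possible because $p/2<p+1-d$. Next choose $\beta$ with
$$\max\{0,\gamma+d-1-p\}<d\beta<\min\{2\gamma-p,\,d-1\},$$
and set
$$\mu=r^\gamma,\qquad R=r^\beta,\qquad V=u\mu r^{-p}.$$
Let $Z_Q=\{z\in R\mathbb Z^d:B(z,2R)\subset Q\}$ and $Z=\bigcup_QZ_Q$. Their cardinalities are $N_Q=(1+o(1))|Q|R^{-d}$ and $N=\sum_QN_Q$. Put $\tau=(NVr^{d-1})^{-1}$. As $r\to0$ we have $r\ll R\ll1\ll V$, and
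\begin{equation}\label{scales}
N\mu V\to0,\qquad Nr^{d-1}\to0,\qquad \tau\to0,\qquad N\mu^\alpha\tau\to0 .
\end{equation}
Indeed, the respective exponents of $r$ are $2\gamma-p-d\beta$, $d-1-d\beta$, $d\beta+p+1-d-\gamma$ and $p+1-d-(1-\alpha)\gamma$.

\emph{Step 2: the control.} Fix $\kappa=\min\{1/800,\delta/(160u)\}$. Let $\eta=\eta(d,p)>0$ be a constant to be chosen in Step 4, and set
$$\Delta=\frac{R}{20V},\qquad n=\lfloor\eta(R/r)^{d-1}\rfloor,\qquad t_k=t_0+\frac1V+(k-1)\Delta\quad(1\le k\le n+1).$$
Let $O(t)$ be the rotation by the angle $V(t-t_1)/R$ in the $(e_1,e_2)$-plane. The curve $b(t)=-R\,O(t)e_2$ satisfies $\dot b=VO(t)e_1$.

For each $z\in Z$ we use a plough with center $y_z(t)$. It consists of agents of equal masses at the points $y_z(t)\pm rO(t)e_i$, $2\le i\le d$. Its pocket is $y_z(t)+rO(t)P$. The burst has four phases.
\begin{itemize}
\item \emph{Switching on.} On $[t_0,t_1]$ the agents stand at their positions of time $t_1$, and the mass of each plough grows linearly from $0$ to $\mu$.
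\item \emph{Sweeping.} On $[t_k,t_{k+1}]$, $1\le k\le n$, we set
$$y_z(t)=z+b(t)+\phi\Big(\frac{t-t_k}\Delta\Big)a_{z,k},\qquad \phi(s)=\min\{4s,1,4-4s\}.$$
The \emph{offsets} $a_{z,k}\in B_{\kappa R}$ will be chosen in Step 6, using only the solution up to time $t_k$.
\item \emph{Transport.} Next we set $y_z(t)=\Phi_{s(t)}(z)+b(t)$, where $s$ goes from $0$ to $1$ at the rate $\varepsilon_1V$. The constant $\varepsilon_1>0$ satisfies $\varepsilon_1\|\partial_s\Phi\|_\infty\le\delta/(2u)$.
\item \emph{Switching off.} The agents stop, and their masses decrease linearly to zero in time $1/V$.
\end{itemize}
Applying Lemma \ref{le:classical} on the successive intervals gives a classical solution. Its flow is defined outside a finite set.

Since $n\Delta=O(\tau)$ and $1/V=\tau Nr^{d-1}$, the duration is $O(\tau)$. The mass is at most $N\mu$, the flat speed is $O(N\mu V)$, and the cost is $O(N\mu^\alpha\tau)$. By \eqref{scales} the size tends to zero. All estimates below are uniform in the offsets.

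\emph{Step 3: locality, and invariance of the pockets.} Suppose that during some part of the burst all agents lie in a compact set $E$ independent of $r$. At distance at least $s$ from $E$ we have $|v|\le\ell+N\mu s^{-p}$, and the duration tends to zero. Hence, during that part,
\begin{equation}\label{local}
\begin{gathered}
\text{trajectories starting in $E$ stay within $o(1)$ of $E$;}\\
\text{trajectories starting at a fixed positive distance from $E$ move by $o(1)$.}
\end{gathered}
\end{equation}
During the whole burst the agents lie in a fixed compact subset of $U$, which we may enlarge at will. Together with inner regularity, \eqref{local} proves (ii).

The centers are always $cR$-separated, for some $c>0$ independent of $r$. Since $d\beta<d-1<p$, there is $q>\max\{p,d\}$ with $q\beta<p$. Using $s^{-p}\le1+s^{-q}$, we see that for each fixed $c'>0$
\begin{equation}\label{far}
\begin{gathered}
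\text{the ploughs centered at distance at least $c'R$ from $x$}\\
\text{contribute $O(\mu R^{-q})=o(V)$ to $v(t,x)$.}
\end{gathered}
\end{equation}

During sweeping and transport, let $w^z(t,x)$ be $v(t,x)$ minus the field of plough $z$. Along a trajectory put $\zeta=O(t)^{\mathsf T}(X_t-y_z)/r$. With time measured in units of $ur/V$, this variable solves \eqref{frame} with
\begin{equation}\label{error}
|\mathsf e|\le\frac uV\big(|w^z|+|\dot y_z-\dot b|\big)+\frac{ur}R|\zeta| .
\end{equation}
For bounded $\zeta$, \eqref{far} gives $|w^z|=o(V)$. By construction $|\dot y_z-\dot b|\le\delta V/(2u)$. By Lemma \ref{le:plough}(i), for small $r$ a trajectory that enters a pocket during sweeping stays in it until the end of transport. At that time all agents and pockets lie in a fixed compact subset of $B$. By \eqref{local}, such a trajectory ends in $B$.

\emph{Step 4: the cubes stay almost full.} Up to time $t_{n+1}$ the agents lie in $\bigcup Q$. Since the cubes are disjoint, \eqref{local} shows that $X_t(Q)$ stays within $o(1)$ of $Q$. Fix $\psi\in C_c^\infty(B_3;[0,1])$ with $\psi=1$ on $B_2$, and put
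$$\chi(t,x)=1-\sum_{z\in Z_Q}\psi\Big(\frac{x-y_z(t)}r\Big).$$
Differentiate $\chi(t,X_t)J_t$ in time and change variables. This gives
$$|X_t(Q)|\ge\int_Q\chi(t_0,x)\,dx-\int_{t_0}^t\int_{X_s(Q)}\Big(|\partial_s\chi|+|v||\nabla\chi|+\chi\,(\dive v)^-\Big)dx\,ds .$$
The first term is $|Q|-o(1)$. By \eqref{far}, the terms with derivatives of $\chi$ are at most $CV/r$, and they are supported in a set of measure $CN_Qr^d$. The ploughs of $Z_Q$ contribute to $\int\chi(\dive v)^-dx$ at most
$$CN_Q\,\mu\int_{|x|>r}|x|^{-p-1}dx\le CN_QVr^{d-1}.$$
These constants depend only on $d$ and $p$. The remaining ploughs and $K*\rho$ have bounded divergence near $Q$, so they contribute $o(1)$ after integration in time. Finally,
$$N_QVr^{d-1}(t_{n+1}-t_0)\le\eta|Q|+o(1).$$
Therefore $|Q\setminus X_t(Q)|\le C\eta|Q|+o(1)$. We fix $\eta=\eta(d,p)$ so that, for small $r$,
\begin{equation}\label{full}
|Q\setminus X_t(Q)|\le\tfrac12N_Q|B_{\kappa R}|\qquad\text{for }t\le t_{n+1}.
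\end{equation}

\emph{Step 5: each plough captures a tube.} Fix $k\le n$. During $[t_k,t_{k+1}]$ the agents stay in the balls $B(y_z(t_k),R/8)$. The larger balls $B_z=B(y_z(t_k),R/4)$ are at mutual distance at least $R/2$, and outside them $|v|=o(V)$ by \eqref{far}. So in this interval each trajectory visits at most one $B_z$, and moves by at most $R$. In particular $\W_1(\rho_t,\rho_{t_k})\le R$.

Define
$$\bar w_z(t)=(K(t,\cdot)*\rho_{t_k})(z)+\mu\sum_{z'\in Z\setminus\{z\}}H(z-z'),\qquad \xi_z(t)=\int_{t_k}^t\bar w_z(s)\,ds .$$
These functions do not depend on the offsets used in $[t_k,t_{k+1}]$, and $|\bar w_z|=o(V)$ as in \eqref{far}. Suppose $|x-y_z(t)|\le R/4$, and let $y$ be an agent of a plough $z'\ne z$. Then $|x-y-(z-z')|\le R/2$. By the mean value theorem,
$$|w^z(t,x)-\bar w_z(t)|\le3\ell R+C\mu R\sum_{z'\ne z}|z-z'|^{-p-1}\le C(R+\mu R^{-p}).$$
Since $d\ge2$, we have $R\Delta/r\le R^d/(Vr^{d-1})=O(\tau)$. We also have $\mu R^{-p}\Delta/r=O((r/R)^{p-1})$. Both tend to zero, so
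\begin{equation}\label{predict}
\Delta\,|w^z(t,x)-\bar w_z(t)|=o(r)\qquad\text{for }|x-y_z(t)|\le R/4 .
\end{equation}

Fix $\Lambda>3$ with $\frac{2}{u(p-1)}(\Lambda-3)^{1-p}\le\theta/2$. This is possible because $\theta$ does not depend on $\Lambda$. Consider the curve
$$\Gamma_z(t)=z+b(t)+\Lambda rO(t)e_1-\xi_z(t),\qquad t\in I=[t_k+\Delta/4,\,t_k+\Delta/2].$$
Its velocity is $VO(t)e_1+o(V)$, so its endpoints are at distance at least $V\Delta/8$. Slicing orthogonally to the chord shows that its $\theta r$-neighborhood contains a measurable set $\mathcal T_z$ of measure exactly $c_2Rr^{d-1}$, with $c_2=c_2(d,p)>0$. This set is chosen before the offsets.

We claim that, whatever the offsets, every $x\in\mathcal T_z+a_{z,k}$ satisfies
\begin{equation}\label{annulus}
R/160\le|x-y_z(t_k)|\le R/20,
\end{equation}
and that the trajectory $x(t)$ with $x(t_k)=x$ enters the pocket of plough $z$ before $t_{k+1}$.

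Put $Y(t)=x+\xi_z(t)-y_z(t)$. By the definition of $\mathcal T_z$, there is $t^*\in I$ with $|Y(t^*)-\Lambda re^*|\le\theta r$, where $e^*=O(t^*)e_1$. On $[t_k,t^*]$,
$$|\dot Y+Ve^*|\le\big(\tfrac1{20}+80\kappa+o(1)\big)V\le V/2 .$$
Hence
$$Y(t)\cdot e^*\ge(\Lambda-1)r+\tfrac12V(t^*-t),\qquad |Y(t)|\le(\Lambda+1)r+\tfrac34V\Delta\le R/20 .$$
At $t=t_k$ this gives \eqref{annulus}.

As long as $t\le t^*$ and $|x(t)-x-\xi_z(t)|\le\theta r$, the point $x(t)$ lies within $R/4$ of $y_z(t)$. It is also at distance at least $(\Lambda-3)r+V(t^*-t)/2$ from the agents of plough $z$. By \eqref{predict},
\begin{align*}
|x(t)-x-\xi_z(t)|&\le\int_0^\infty\frac{\mu\,ds}{\big((\Lambda-3)r+Vs/2\big)^p}+o(r)\\
&=\frac{2(\Lambda-3)^{1-p}}{u(p-1)}\,r+o(r)<\theta r .
\end{align*}
So this bound persists up to $t^*$, and $|\zeta(t^*)-\Lambda e_1|\le2\theta$. During the following time $T_\Lambda ur/V=o(\Delta)$ we have $\dot y_z=\dot b$. Thus \eqref{error} gives $\mathsf e=o(1)$ for $|\zeta|\le\Lambda+1$, and Lemma \ref{le:plough}(ii) proves the claim.

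\emph{Step 6: choice of the offsets.} Let $W=Q\setminus X_{t_k}(Q)$ and $z\in Z_Q$. By \eqref{annulus}, $\mathcal T_z+a\subset B_z\subset Q$ for every $a\in B_{\kappa R}$. Averaging over $a$, we can choose $a_{z,k}$ so that
$$|(\mathcal T_z+a_{z,k})\cap W|\le c_2Rr^{d-1}\,\frac{|W\cap B_z|}{|B_{\kappa R}|}.$$
Sum over $z\in Z_Q$ and use \eqref{full}. The disjoint tubes $\mathcal T_z+a_{z,k}$ then meet $X_{t_k}(Q)$ in a set of measure at least $\frac12c_2N_QRr^{d-1}$. Since $\dive H<0$, we have $J_t\le2$ throughout the burst. The corresponding initial points in $Q$ therefore have measure at least $\frac14c_2N_QRr^{d-1}$.

By \eqref{annulus}, none of these trajectories is in a pocket at time $t_k$. By Steps 3 and 5, all of them are in a pocket from time $t_{k+1}$ until the end of transport. So different values of $k$ give disjoint sets of initial points. For small $r$, the points of $Q$ that end in $B$ thus have measure at least
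$$\tfrac14\,n\,c_2N_QRr^{d-1}\ge c_1|Q|,\qquad c_1:=c_2\eta/8 .$$
By \eqref{cubes} their mass is at least $c_1\sigma(Q)/2$. Summing over $Q$ proves (i) with $c_0=c_1/4$.
\end{proof}

\subsection{Steering the whole crowd}

\begin{proposition}\label{pr:rearrange}
Let $t_0<T$, let $\sigma$ be a compactly supported probability density, and let $B^1,\dots,B^n\subset\Omega$ be disjoint open balls. Let $q_j>0$ satisfy $\sum_jq_j<\sigma(\Omega)$. Then there are bursts of arbitrarily small size, starting from $\sigma$ at time $t_0$, whose final states give mass greater than $q_j$ to $B^j$ for every $j$.
\end{proposition}

\begin{proof}
Let $2g=\sigma(\Omega)-\sum_jq_j$. Replacing each ball by several disjoint smaller ones and dividing $q_j$ among them, we may assume $q_j<c_0g$.

We show by induction that, after $k$ bursts of arbitrarily small size, there are open balls $D^j$ with $\overline{D^j}\subset B^j$, $j\le k$, such that the current state $\sigma_k$ satisfies
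$$\sigma_k(D^j)>q_j\quad(j\le k),\qquad \sigma_k(U_k)>g+\sum_{j>k}q_j,\qquad\text{where }U_k=\Omega\setminus\bigcup_{j\le k}\overline{D^j}.$$
This holds for $k=0$. Since $d\ge2$, the set $U_k$ is connected, so Lemma \ref{le:gather} applies to $U_k$ and $B^{k+1}$. For small $r$, the strict inequalities above persist by (ii). By (i), the ball $B^{k+1}$ receives mass greater than $q_{k+1}$. The new state has a density, so we can choose a smaller concentric ball $D^{k+1}$ whose mass exceeds $q_{k+1}$ by as little as we wish. This completes the induction.
\end{proof}

\begin{theorem}\label{th:free}
Let $H=H_p$, $0\le\alpha\le1$ and $p>(2-\alpha)(d-1)$. For every continuous curve $\bar\rho$ of probability measures on $\overline\Omega$ and every $\varepsilon>0$, there is a classical solution with finitely many agents such that
$$\CC_\alpha(\nu)+\int_0^T\W_1(\rho_t,\bar\rho_t)\,dt+\W_1(\rho_T,\bar\rho_T)\le\varepsilon .$$
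\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$ and a finite $\eta$-net $\{x_j\}\subset\Omega$ of $\overline\Omega$. Choose $s\le\eta$ such that the balls $B(x_j,2s)$ are disjoint and contained in $\Omega$. Take a partition $(t_k)$ of $[0,T]$ with $\ell(t_{k+1}-t_k)\le s$, on whose intervals $\bar\rho$ oscillates by at most $\eta$. Choose probability vectors $(q_j^k)_j$ with $\W_1(\bar\rho_{t_k},\sum_jq^k_j\delta_{x_j})\le\eta$.

Suppose $\rho_{t_k}(\Omega)>1-\eta$, as is the case at time $0$. By Proposition \ref{pr:rearrange}, a burst of arbitrarily small size starting at $t_k$ puts mass greater than $(1-\eta)q_j^k$ into $B(x_j,s)$ whenever $q^k_j>0$. Set $\nu=0$ from the end of this burst until $t_{k+1}$. During that time $|v|\le\ell$, so this mass stays in $B(x_j,2s)$. Hence $\W_1(\rho_t,\bar\rho_t)\le C\eta$ there, and $\rho_{t_{k+1}}(\Omega)>1-\eta$, so the construction continues.

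Take the sum of the sizes of the bursts smaller than $\min\{\eta,M,L\}$. Then $\nu\in\U$. Since all states are supported in $B_*$, the quantity in the statement is at most $C\eta$.
\end{proof}

\section{An evacuation problem}\label{sec:evac}

We finally combine the evacuation functional of \cite[Section 5]{BB} with the cost of the agents.

\begin{problem}\label{prob}
Let $\Sigma$ be an open set with $\rho_0(\Sigma)>0$ and $\Omega\setminus\overline\Sigma\ne\emptyset$. Minimize
$$\int_0^T\rho_t(\Sigma)\,dt+\CC_\alpha(\nu)$$
among the classical solutions of \eqref{state} with $H=H_p$.
\end{problem}

\begin{theorem}\label{th:evac}
Let $\rho_0$ be bounded, $p>0$ and $0\le\alpha\le1$. The infimum in Problem \ref{prob} is zero if and only if $p>(2-\alpha)(d-1)$. In that case it is not attained, even among weak solutions.
\end{theorem}

\begin{proof}
Since $\Sigma$ is open and $\rho_0(\Sigma)>0$, we have $\int_0^T\rho_t^\circ(\Sigma)\,dt>0$.

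Let $p\le(2-\alpha)(d-1)$. Along any sequence of classical solutions with $\CC_\alpha\to0$, the states converge uniformly to $\rho^\circ$ by Theorem \ref{th:lower}. By lower semicontinuity the first term cannot tend to zero, so the infimum is positive.

Let $p>(2-\alpha)(d-1)$. Apply Theorem \ref{th:free} with $\bar\rho_t=\delta_{x_0}$, where $x_0\in\Omega\setminus\overline\Sigma$. Since $\rho_t(\Sigma)\le\W_1(\rho_t,\delta_{x_0})/\dist(x_0,\Sigma)$, the infimum is zero. A weak solution of zero cost would have $\nu=0$. Then $\rho=\rho^\circ$ by uniqueness for Lipschitz kernels \cite[Theorem 3.3]{BB}, which is a contradiction.
\end{proof}

\section{Concluding remarks}

Two thresholds limit the extension of \cite{BB} to the kernels $H_p$ in our setting. The existence theorem for general functionals extends up to $p=d-1$ and no further. The cost $\CC_\alpha$ continues to restrict the motion of the crowd up to $p=(2-\alpha)(d-1)$, endpoint included, and no further.

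Some questions remain. We do not know whether Problem \ref{prob}, suitably relaxed, has a solution between these two exponents. We have not shown that the power of $\W_1$ in Theorem \ref{th:lower} is optimal. Reflecting walls and singular self-interaction kernels $K$ are not covered by our proofs.

\appendix
\section{Existence of classical solutions}

\begin{proof}[Proof of Lemma \ref{le:classical}]
First replace $K*\rho$ by a given Carath\'eodory field $w$ that is bounded by $\ell$ and $\ell$-Lipschitz in $x$. Choose $s_0>0$ smaller than half the minimal distance between agents, and such that $h>0$ on $(0,s_0]$. For a trajectory starting at $x\notin\{y_j(t_0)\}$, put $s(t)=|X_t(x)-y_j(t)|$. Whenever $0<s\le s_0$,
$$\dot s\ge m_j(t)h(s)-C,$$
with $C>0$ independent of $x$ and $w$.

Since $\dot s\ge-C$, the function $s$ has a positive lower bound on a short initial interval, whose length depends only on $x$. On any subsequent interval where $m_j\ge m>0$, we have $\dot s>0$ for all sufficiently small $s$, because $h(0^+)=\infty$. So $s$ remains bounded below. This covers $[t_0,t_1]$ in case (a).

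In case (b) it covers $[t_0,t_1-\varepsilon]$ for every $\varepsilon>0$. If $\varepsilon$ is small, then on $[t_1-2\varepsilon,t_1-\varepsilon]$ the inequality $s\le3C\varepsilon$ implies
$$\dot s\ge c\varepsilon(3C\varepsilon)^{-p}-C\ge3C,$$
because $p>1$. Hence $s(t_1-\varepsilon)\ge3C\varepsilon$, and so $s\ge2C\varepsilon$ on $[t_1-\varepsilon,t_1]$.

In both cases the trajectory exists on $[t_0,t_1]$ and stays at a positive distance from the agents, uniformly in $w$. It is therefore Lipschitz in time, with a constant $\lambda(x)$ independent of $w$, and it depends continuously on $w$ in the uniform norm. If $\sigma$ is the initial density, all trajectories starting in $\supp\sigma$ stay in a fixed closed ball $B'$.

Given a continuous curve $\tilde\rho$ of probability measures on $B'$, take $w=K*\tilde\rho$ and define $\Psi(\tilde\rho)_t=(X_t)_\#\sigma$. By dominated convergence, $\Psi$ is continuous for uniform convergence in $\W_1$. All curves in its range have the modulus of continuity
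$$s\mapsto\int\min\{\lambda(x)s,\operatorname{diam}B'\}\,d\sigma(x),$$
so the range is relatively compact. Schauder's theorem gives a fixed point, which is the required solution.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCL} A.~L. Bertozzi, J.~A. Carrillo and T. Laurent, Blow-up in multidimensional aggregation equations with mildly singular interaction kernels, \emph{Nonlinearity} 22 (2009).

\bibitem{BB} M. Bongini and G. Buttazzo, Optimal control problems in transport dynamics, \emph{Math. Models Methods Appl. Sci.} 27 (2017); arXiv:1609.07323.

\bibitem{BoBu} G. Bouchitt\'e and G. Buttazzo, New lower semicontinuity results for nonconvex functionals defined on measures, \emph{Nonlinear Anal.} 15 (1990).

\bibitem{BMN} A. Bressan, M. Mazzola and K.~T. Nguyen, Approximation of sweeping processes and controllability for a set-valued evolution, \emph{SIAM J. Control Optim.} 57 (2019); arXiv:1805.09125.

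\bibitem{BZ} A. Bressan and D. Zhang, Control problems for a class of set valued evolutions, \emph{Set-Valued Var. Anal.} 20 (2012).

\bibitem{CJMO} A. Clop, R. Jiang, J. Mateu and J. Orobitg, Linear transport equations for vector fields with subexponentially integrable divergence, \emph{Calc. Var. Partial Differential Equations} 55 (2016).

\bibitem{CL} R.~M. Colombo and M. L\'ecureux-Mercier, An analytical framework to describe the interactions between individuals and a continuum, \emph{J. Nonlinear Sci.} 22 (2012); arXiv:1010.0978.

\bibitem{CDL} G. Crippa and C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, \emph{J. Reine Angew. Math.} 616 (2008).

\bibitem{FPR} M. Fornasier, B. Piccoli and F. Rossi, Mean-field sparse optimal control, \emph{Philos. Trans. R. Soc. A} 372 (2014).

\bibitem{MNR} L. Mertz, V. Nersesyan and M. Rissel, Controllability and exponential mixing in singular interacting particle systems, arXiv:2607.08435.

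\bibitem{SDL} E. Sartor, F. D\"orfler and N. Lanzetti, Sparse optimal control of non-local continuity equations in the Wasserstein space, arXiv:2603.00373.

\bibitem{Yang} J. Yang, Construction of maximal functions associated with skewed cylinders generated by incompressible flows and applications, \emph{Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire} 39 (2022).

\end{thebibliography}

\end{document}
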